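\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\SR}{SR}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\title{Sample Variance as a Certificate of Accuracy:\\ A Sound Stochastic Arithmetic and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic arithmetic runs a program several times with random roundings and reports as correct the digits on which the samples agree. The usual justification assumes that the output is normal and centered on the exact result, and both assumptions can fail.

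We define a variant of stochastic rounding that needs neither assumption. Its samples share a noise amplitude, which grows with the local curvature of each operation. Consider any program of at most $n$ smooth operations and sign tests, and assume no overflow. With $O(\log(n/\lambda))$ samples and probability at least $1-\lambda$, the exact value of every computed variable lies within one sample standard deviation $S$ of the sample mean. The arithmetic stops if it cannot decide a test or a domain condition. Under an explicit condition on the precision it does not stop, and $S$ is of the order of the first-order standard deviation. With a stronger curvature term, the round-to-nearest error is at most $3\sqrt n\,S$. For ordinary stochastic rounding, in contrast, the worst ratio of that error to the standard deviation is exactly $\sqrt{2^n-1}$ among unbiased programs.

Within our family of arithmetics, the powers of $n$ in both curvature terms are optimal. With Gaussian noise and $O(\log(n/\lambda))$ guard bits, four samples overstate the accuracy by at most $O(\log(n/\lambda))$ bits, whereas three can overstate it by $\Omega(\sqrt{n/\log n})$ bits.
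\end{abstract}

\section{Introduction}

Stochastic rounding (SR) is used both to compute and to check computations. This paper is about checking. In the CESTAC method~\cite{vignes} and in Monte Carlo arithmetic (MCA)~\cite{parker}, a program is executed $N$ times with random rounding errors. If the outputs have mean $\bar y$ and standard deviation $S$, about $-\log_2(S/|\bar y|)$ bits are declared significant. Tools such as CADNA~\cite{cadna} and Verificarlo~\cite{verificarlo} apply this rule to large simulation codes.

Whether the declared digits are correct has long been disputed. The analysis of CESTAC treats the output as normal and centered on the exact result, and it neglects errors of second order. Products and quotients are monitored at run time to support that approximation~\cite{vignes,chen}. Kahan~\cite{kahan} gave computations on which such estimates are misleading. Sohier et al.~\cite{sohier} obtained confidence intervals without normality, but these measure the distance to a supplied reference or between runs, and do not locate an unknown exact value. Martingale and variance methods give rigorous a priori bounds under SR for particular algorithms~\cite{chm,ipsen,source} and for those with multilinear errors~\cite{sumproduct}; see the survey~\cite{survey}. They do not show that a small \emph{observed} variance implies a small error.

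A second difficulty is that the error of interest is usually that of round-to-nearest (RN). El Arar, Sohier, de Oliveira Castro and Petit~\cite{source} bound the variance of SR and deduce a number of significant bits under a normality assumption. They then observe long inner products on which RN is less accurate than SR. They ask for the precise limits of SR as a model of RN, and for criteria that detect these limits~\cite[Section~6.2]{source}.

We address both difficulties for all programs made of at most $n$ twice continuously differentiable operations and sign tests, in the absence of overflow. Our \emph{coupled arithmetic} perturbs the samples with a common amplitude before applying SR. This amplitude exceeds the Taylor remainder of the operation on a box $\beta$ times wider than the spread of the operands. The arithmetic stops if that box meets a singularity or leaves a test undecided. The contributions are as follows.
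\begin{enumerate}
\item If $\beta\ge5n^{1/4}$ and $N\ge65\ln(4n^2/\lambda)$, then with probability at least $1-\lambda$ every computed variable satisfies
\[
|\text{sample mean}-\text{exact value}|\le S
\]
(Theorem~\ref{thm:main}). Nothing is assumed about conditioning, bias or normality. Under an explicit condition on the precision, the arithmetic does not stop and $S$ is within a constant factor of the first-order standard deviation (Theorem~\ref{thm:width}).
\item If $\beta\ge5n^{1/2}$, then on the same event the RN error is at most $3\sqrt n\,S$. For ordinary SR and unbiased programs, the best such factor is $\sqrt{2^n-1}$, and a sum of positive numbers attains it (Proposition~\ref{prop:sr}).
\item Neither exponent, $1/4$ or $1/2$, can be lowered in this arithmetic (Propositions~\ref{prop:quarter} and~\ref{prop:half}). Between them, the samples certify their own accuracy but can miss a complete failure of RN.
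\item With Gaussian noise, polynomially large $\beta$ and $O(\log(n/\lambda))$ guard bits, four samples give both guarantees up to a factor polynomial in $n/\lambda$ (Theorem~\ref{thm:four}). Three samples do not, whatever $\beta$ is (Proposition~\ref{prop:three}).
\item For independent runs with Gaussian noise and $O(\log n)$ guard bits, we give a rejection test. The probability of accepting a wrong Student interval exceeds its nominal level by an arbitrarily small amount, uniformly over programs and for any $N\ge2$ (Theorem~\ref{thm:student}).
\end{enumerate}

Several ingredients come from earlier work. Replacing a nonlinear remainder by a new noise term is the principle of affine arithmetic~\cite{affine}, which is deterministic and, without truncation, stores up to $n$ coefficients per variable. Random perturbations are used to estimate first-order sensitivities in~\cite{kenney,kreinovich}, and the expansion in local errors is classical~\cite{linnainmaa}. Adding noise before rounding is known as dithering~\cite{dither}. The obstacle specific to our setting is feedback: the samples determine the amplitudes, so the weights that they must measure depend on the samples themselves.

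Section~\ref{sec:def} defines the arithmetic. Section~\ref{sec:var} bounds the sample variance in the presence of feedback. Section~\ref{sec:bounds} derives the error bounds, and Section~\ref{sec:analysis} studies their size and their limits.

\section{Notations and definitions}\label{sec:def}

\subsection{Notation}
For $x\in\R^N$, let $|x|$ be the Euclidean norm, $\|x\|=|x|/\sqrt N$, and $\bar x$ the mean of the coordinates. Put
\[
Px=x-\bar x\mathbf 1,\qquad S(x)=\|Px\|,\qquad \rho(x)=\|Px\|_\infty .
\]
The sample standard deviation $S$ is a seminorm, and
\[
S(x)^2=\|x\|^2-\bar x^2,\qquad S(x)\le\|x\|_\infty,\qquad S(x)\le\rho(x)\le\sqrt N S(x).
\]
We write $\F_j$ for the information available after step $j$. A sequence $(a_j)$ is predictable if $a_j$ is $\F_{j-1}$-measurable. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

\subsection{Floating-point background}
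We use a binary format with precision $p\ge4$, gradual underflow and smallest normal number $\omega\le1/4$. The exponent is unbounded above. Let $u=2^{1-p}$ and $s(t)=\max(|t|,\omega)$. The floating-point neighbors $\lfloor t\rfloor\le t\le\lceil t\rceil$ are at most $us(t)$ apart.

A rounding $\fl$ is \emph{faithful} if it returns one of these neighbors. RN, with ties to even, is faithful. So is SR-nearness, written $\SR$, which chooses between them so that $\E(\SR(t))=t$.

\subsection{Programs}
A \emph{program} is a tree of instructions of depth at most $n$, with loops unrolled. Its inputs count as constants, and it is fixed before any random number is drawn. An instruction is one of the following:
\begin{itemize}
\item an operation $v_j=\phi_j(x_j)$, where $x_j$ lists at most three constants or earlier variables, and $\phi_j$ is $C^2$ on an open domain $\Omega_j$;
\item a test that branches on the sign of a variable, with domain $\Omega_j=\R\setminus\{0\}$.
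\end{itemize}
This covers the four operations, fused multiply-add, square roots, exponentials and logarithms.

The execution in real arithmetic follows the \emph{exact path}. It ends with an output $y$, or it fails at the first instruction whose operands lie outside its domain. From now on $v_j$ and $x_j$ denote exact values. Let $c_{kj}$ be the derivative of $v_k$ with respect to an additive perturbation of $v_j$, with $c_{kk}=1$. These deterministic numbers are used only in the analysis. Sums over $j$ range over the operations with $j\le k$. The \emph{first-order standard deviation} of $v_k$ is
\[
\sigma_k=u\Big(\sum_j c_{kj}^2\,s(v_j)^2\Big)^{1/2}.
\]
A constant has first-order standard deviation $0$. For a closed box $X\subset\Omega_j$ with side lengths $w_l$, define
\[
M(X)=\max_X s(\phi_j),\qquad h(X)=\frac12\sum_{l,l'}\max_X|\partial_l\partial_{l'}\phi_j|\,w_lw_{l'} .
\]
For example, $h=0$ for a sum and $h=w_1w_2$ for a product.

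\begin{lemma}\label{lem:prop}
Consider an execution with values $v_j'$ and operands $x_j'$ that follows the exact path through operation $k$. Let
\[
d_j=v_j'-\phi_j(x_j'),\qquad R_j=\phi_j(x_j')-v_j-\nabla\phi_j(x_j)\cdot(x_j'-x_j).
\]
Then $v_k'-v_k=\sum_jc_{kj}(d_j+R_j)$. If $x_j$ and $x_j'$ lie in a box $X\subset\Omega_j$ and differ by at most $\theta w_l$ in each coordinate $l$, then $|R_j|\le\theta^2h(X)$.
\end{lemma}

\begin{proof}
The errors satisfy the linear recurrence $v_j'-v_j=\nabla\phi_j(x_j)\cdot(x_j'-x_j)+d_j+R_j$, which the chain rule solves. The bound on $R_j$ is Taylor's theorem.
\end{proof}

\subsection{Coupled stochastic rounding definition}
A variable is represented by a vector $\widehat v\in\R^N$ of floating-point samples, and a constant by $N$ equal entries. Fix $\beta\ge1$. The \emph{sample box} $X_j$ of an instruction is the product, over its operands $\widehat a$ with means $\bar a$, of the intervals
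\[
[\,\bar a-\beta\rho(\widehat a),\ \bar a+\beta\rho(\widehat a)\,].
\]
It contains the operands of every sample.

\begin{definition}\label{def:arith}
The \emph{coupled arithmetic} stops at instruction $j$ if $X_j\not\subset\Omega_j$. Otherwise, a test takes the branch common to all samples. For an operation, let $t_j^{(i)}$ be the value of $\phi_j$ on the operands of sample $i$. Then
\begin{equation}\label{eq:arith}
\widehat v_j^{(i)}=\SR\big(t_j^{(i)}+A_j\varepsilon_j^{(i)}\big),\qquad A_j=8uM(X_j)+h(X_j),
\end{equation}
where the $\varepsilon_j^{(i)}$ are independent uniform signs and each rounding uses fresh randomness.

The \emph{Gaussian coupled arithmetic} has a further parameter $U$, with $\beta^2u\le U\le1$, and replaces~\eqref{eq:arith} by
\begin{equation}\label{eq:gauss}
\widehat v_j^{(i)}=\fl\big(t_j^{(i)}+A_j\gamma_j^{(i)}\big),\qquad A_j=UM(X_j)+h(X_j).
\end{equation}
Here the $\gamma_j^{(i)}$ are independent standard normal variables and $\fl$ is faithful.
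\end{definition}

We write $\bar v_k$ and $S_k$ for the mean and standard deviation of $\widehat v_k$. For the output we write $\bar y$ and $S$. The parameter $U$ plays the role of the virtual precision of MCA. An instruction costs $N$ perturbed operations, $O(N)$ work to form the box, and one evaluation of $M$ and $h$.

\section{The sample variance under adaptive noise}\label{sec:var}

The linear part of the error of $\widehat v_k$ is a sum of noise vectors with weights $c_{kj}A_j$. A weight may react to earlier noise in a way that helps to cancel it. The next two lemmas limit this cancellation for every predictable choice of weights.

\begin{lemma}\label{lem:key}
Let $a_1,\dots,a_k$ be nonzero predictable real numbers and let $b=32/65$. Let $\xi_1,\dots,\xi_k\in\R^N$ be adapted vectors such that
\begin{equation}\label{eq:noise}
\|\xi_j\|\ge\tfrac34,\qquad \E\big[e^{\langle z,\xi_j\rangle}\mid\F_{j-1}\big]\le e^{|z|^2/(4b)}\quad\text{for all }z\in\R^N .
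\end{equation}
Put $Z=\sum_ja_j\xi_j\big/(\sum_ja_j^2)^{1/2}$. With probability at least $1-4ke^{-N/65}$,
\[
\tfrac12\le\|Z\|\le2\qquad\text{and}\qquad|\bar Z|\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
Predictable changes of sign preserve~\eqref{eq:noise}, so we may assume $a_j>0$. Let $Z_j$ be the normalized sum of the first $j$ terms, and let $Z_0=0$. Then
\[
Z_j=\sqrt{1-r}\,Z_{j-1}+\sqrt r\,\xi_j,\qquad r=\frac{a_j^2}{a_1^2+\dots+a_j^2}.
\]
The number $r$ is predictable and equals $1$ at the first step.

\emph{Lower bound.} We have
\[
|Z_j|^2\ge(1-r)|Z_{j-1}|^2+2\sqrt{r(1-r)}\,\langle Z_{j-1},\xi_j\rangle+\tfrac9{16}rN .
\]
Apply~\eqref{eq:noise} with $z=-2b\sqrt{r(1-r)}\,Z_{j-1}$ and set $\theta=(1-r)^2$. Since $1-\theta\le2r$, convexity of the exponential gives
\[
\E\big[e^{-b|Z_j|^2}\mid\F_{j-1}\big]\le e^{-\theta b|Z_{j-1}|^2-18rN/65}\le\theta e^{-b|Z_{j-1}|^2}+(1-\theta)e^{-9N/65}.
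\]
As $\theta=0$ at the first step, $\E e^{-b|Z|^2}\le ke^{-9N/65}$. By Markov's inequality,
\[
\Prob(\|Z\|<\tfrac12)\le e^{bN/4}\,ke^{-9N/65}=ke^{-N/65}.
\]

\emph{Upper bounds.} We use a Gaussian mixture, as is usual for self-normalized sums~\cite{delapena}. Let $\Pi$ be an orthogonal projection of rank $d$, and let $G$ be a standard normal vector in its range. Define
\[
\Psi(x)=e^{b|\Pi x|^2/2}=\E_Ge^{\sqrt b\langle G,x\rangle}.
\]
Now set $\theta=(1-r)/(1-r/2)$. By~\eqref{eq:noise},
\[
\E[\Psi(Z_j)\mid\F_{j-1}]\le\E_Ge^{\sqrt{b(1-r)}\langle G,Z_{j-1}\rangle+r|G|^2/4}=(1-r/2)^{-d/2}\,\Psi(Z_{j-1})^\theta .
\]
Since $(1-r/2)^{-1}=2-\theta\le e^{1-\theta}$, the right side is at most $\theta\Psi(Z_{j-1})+(1-\theta)e^{d/2}$. Hence $\E\Psi(Z)\le ke^{d/2}$. Taking for $\Pi$ the projection onto $\mathbf 1$, and then the identity, we obtain
\[
\Prob(|\bar Z|>\tfrac14)\le k\sqrt e\,e^{-N/65},\qquad \Prob(\|Z\|>2)\le ke^{N/2-64N/65}\le ke^{-N/65}.
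\]
The three probabilities sum to at most $4ke^{-N/65}$.
\end{proof}

With Gaussian noise, three dimensions already give a polynomial bound. The argument is the classical one for the transience of Brownian motion in space.

\begin{lemma}\label{lem:newton}
Let $a_1,\dots,a_k$ be nonzero and predictable. Let $G_j$ be adapted standard normal vectors in $\R^3$, with $G_j$ independent of $\F_{j-1}$. Then
\[
\E\,\frac{\sum_j|a_j|}{|\sum_ja_jG_j|}\le k .
\]
\end{lemma}

\begin{proof}
The mean of $|x+z|^{-1}$ over the sphere $|z|=r$ is $1/\max(|x|,r)$. Moreover, $\E|G_j|^{-1}=\sqrt{2/\pi}<1$. For fixed $x$ and $a$, therefore,
\[
\E|x+aG_j|^{-1}\le\min(|x|^{-1},|a|^{-1}).
\]
Let $L_j$ be the $j$th partial sum. Applying the first bound at steps $k,\dots,j+1$ and the second at step $j$ gives $\E(|a_j|/|L_k|)\le\E(|a_j|/|L_j|)\le1$. It remains to sum over $j$.
\end{proof}

\section{Probabilistic bounds of the error}\label{sec:bounds}

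The sampled execution might stop or leave the exact path. After that time we set $A_j=1$ and draw fresh independent noise, made of signs or of normal variables as appropriate. Sums with weights $c_{kj}A_j$ are then defined for every variable on the exact path. When we apply the lemmas of Section~\ref{sec:var}, we omit the deterministic set of indices with $c_{kj}=0$.

\subsection{Logarithmically many samples}

\begin{theorem}\label{thm:main}
Run any program of depth at most $n$ in the coupled arithmetic, with $\beta\ge5n^{1/4}$. With probability at least $1-4n^2e^{-N/65}$, the following hold for all instructions completed by the arithmetic.
\begin{enumerate}
\item The exact execution completes the same instructions and takes the same branches. Every variable satisfies
\begin{equation}\label{eq:enclosure}
|\bar v_k-v_k|\le S_k .
\end{equation}
\item With $V_k=\sum_jc_{kj}^2A_j^2$, we have $\frac13\sqrt{V_k}\le S_k\le2.04\sqrt{V_k}$.
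\item If $\beta\ge5\sqrt n$, every execution with faithful roundings, including RN, completes the same instructions and takes the same branches. Its values $\widetilde v_k$ satisfy
\begin{equation}\label{eq:rn}
|\widetilde v_k-v_k|\le3\sqrt n\,S_k .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\widehat v_j=t_j+A_j\xi_j$. The neighbors of $t_j^{(i)}\pm A_j$ are at most $u(M(X_j)+A_j)\le A_j/4$ apart. Thus $\xi_j^{(i)}=\varepsilon_j^{(i)}+\delta_j^{(i)}$ with $|\delta_j^{(i)}|\le1/4$. Given $\F_{j-1}$ and the signs, the $\delta_j^{(i)}$ are independent and centered, and each lies in an interval of length $1/4$. By Hoeffding's lemma,
\[
\E\big[e^{\langle z,\xi_j\rangle}\mid\F_{j-1}\big]\le e^{|z|^2/2+|z|^2/128},
\]
so~\eqref{eq:noise} holds. Apply Lemma~\ref{lem:key} to $L_k=\sum_jc_{kj}A_j\xi_j$ for each $k$. Outside an event of probability at most $4n^2e^{-N/65}$,
\begin{equation}\label{eq:event}
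\tfrac12\sqrt{V_k}\le\|L_k\|\le2\sqrt{V_k},\qquad|\bar L_k|\le\tfrac14\sqrt{V_k}\qquad\text{for all }k.
\end{equation}
The rest of the proof is deterministic on the event~\eqref{eq:event}.

Suppose that the first assertion holds before instruction $k$, and that the arithmetic completes this instruction. For $j\le k$, the exact operands lie in $X_j$ by~\eqref{eq:enclosure}. Since $X_k\subset\Omega_k$, the exact instruction is valid, and a test takes the same branch.

Suppose that instruction $k$ is an operation. Each exact operand and each of its samples lie within $\rho$ of the sample mean. Lemma~\ref{lem:prop}, with $\theta=1/\beta$, gives $|R_j|\le A_j/\beta^2$ in every sample. The error $e_k=\widehat v_k-v_k\mathbf 1$ therefore satisfies
\[
\|e_k-L_k\|_\infty\le\beta^{-2}\sum_j|c_{kj}|A_j\le\beta^{-2}\sqrt{nV_k}\le0.04\sqrt{V_k}.
\]
By~\eqref{eq:event}, $0.46\sqrt{V_k}\le\|e_k\|\le2.04\sqrt{V_k}$ and $|\bar e_k|\le0.29\sqrt{V_k}$. Consequently
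\[
S_k^2=\|e_k\|^2-\bar e_k^2\ge(0.46^2-0.29^2)V_k\ge V_k/9\ge\bar e_k^2 .
\]
This proves the first two assertions by induction.

For the third, assume~\eqref{eq:rn} for the earlier variables. They satisfy
\[
|\widetilde v_j-\bar v_j|\le(3\sqrt n+1)S_j\le\beta\rho(\widehat v_j).
\]
Hence the operands of the faithful execution lie in the sample boxes. Its instructions are valid and its branches are the same. Moreover $|d_j|+|R_j|\le uM(X_j)+h(X_j)\le A_j$. Lemma~\ref{lem:prop} gives
\[
|\widetilde v_k-v_k|\le\sum_j|c_{kj}|A_j\le\sqrt{nV_k}\le3\sqrt n\,S_k.\qedhere
\]
\end{proof}

\begin{remark}
The first assertion provides a criterion of the kind requested in~\cite{source}. If $\widetilde y$ is the RN output, the observable number $|\widetilde y-\bar y|$ equals the true RN error to within $S$. Every case in which $S$ substantially understates that error is thus detected, already for $\beta=5n^{1/4}$.
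\end{remark}

\subsection{Four samples}

\begin{theorem}\label{thm:four}
Let $0<\lambda<1$ and $\kappa=16n^2\lambda^{-1}\sqrt{2\ln(16n/\lambda)}$. Run any program of depth at most $n$ in the Gaussian coupled arithmetic, with $N=4$ and $\beta\ge\kappa^{3/2}$. With probability at least $1-\lambda$, the exact execution and every faithful execution follow the sampled path through all completed instructions, and every computed variable satisfies
\[
|\bar v_k-v_k|\le\kappa S_k,\qquad|\widetilde v_k-v_k|\le\kappa S_k .
\]
\end{theorem}

\begin{proof}
Put $D=8n^2/\lambda$ and $T=\sqrt{2\ln(16n/\lambda)}\ge2$, so that $\kappa=2TD$. Let
\[
L_k=\sum_jc_{kj}A_j\gamma_j,\qquad B_k=\sum_j|c_{kj}|A_j .
\]
The vectors $P\gamma_j$ are standard normal in a space of dimension three, and $|PL_k|=2S(L_k)$. By Lemma~\ref{lem:newton} and Markov's inequality, $S(L_k)\ge2B_k/D$ for all $k$, except with probability $4n^2/D=\lambda/2$. All $|\gamma_j^{(i)}|$ are at most $T$, except with probability $8ne^{-T^2/2}=\lambda/2$. On the remaining event we prove by induction that
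\begin{equation}\label{eq:four}
B_k\le DS_k,\qquad|\bar v_k-v_k|\le\kappa S_k .
\end{equation}

As before, the exact operands lie in the sample boxes, which settles domains and branches. Lemma~\ref{lem:prop} applies with $\theta=\kappa/\beta$. The rounding error in~\eqref{eq:gauss} is at most $u(M(X_j)+A_jT)\le A_j(1+T)/\beta^2$. Therefore
\[
\|e_k-L_k\|_\infty\le\frac{\kappa^2+1+T}{\beta^2}B_k\le\frac2\kappa B_k\le\frac{B_k}D .
\]
It follows that $S_k\ge B_k/D$ and $\|e_k\|_\infty\le2TB_k\le\kappa S_k$, which proves~\eqref{eq:four}.

For a faithful execution, suppose that $|\widetilde v_j-v_j|\le B_j$ for the earlier variables. Then $|\widetilde v_j-\bar v_j|\le(D+\kappa)S_j\le\beta\rho(\widehat v_j)$. Its operands lie in the sample boxes, so $|d_j|+|R_j|\le A_j$. Hence $|\widetilde v_k-v_k|\le B_k\le\kappa S_k$.
\end{proof}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:four} remain valid if $A_j$ is replaced by any predictable upper bound. One may therefore bound $M$ and $h$ by an interval evaluation of the single operation concerned.

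\subsection{Independent samples and Student's interval}
Classical MCA uses independent runs. We consider its Gaussian version,
\[
\widehat v_j^{(i)}=\fl\big(t_j^{(i)}+Us(t_j^{(i)})\gamma_j^{(i)}\big),\qquad\beta^2u\le U\le1 .
\]
The amplitudes no longer respond to curvature, so we add a test. Put
\[
\mu(X)=\min_Xs(\phi_j),\qquad\ell(X)=\sum_l\max_X|\partial_l\phi_j|\,w_l .
\]
A box is \emph{tame} if $X\subset\Omega_j$ and, in the case of an operation,
\[
h(X)\le U\mu(X),\qquad\beta\ell(X)\le\mu(X).
\]
Every sub-box of a tame box is tame. The runs are \emph{accepted} if all their sample boxes are tame, and rejected otherwise.

\begin{theorem}\label{thm:student}
Fix $N\ge2$, $\tau>0$ and $0<\lambda<1$. Let $\mathcal T$ have Student's distribution with $N-1$ degrees of freedom. There is $C_0=C_0(N,\tau,\lambda)$ such that the following holds for every program of depth at most $n$, provided that $\beta\ge C_0n^{1/4}\sqrt{\ln(2n)}$. With probability at least $\Prob(|\mathcal T|\le\tau)-\lambda$, either the runs are rejected, or the exact execution follows their path and
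\[
|\bar y-y|\le\tau S/\sqrt{N-1}.
\]
\end{theorem}

\begin{proof}
Let $G$ be standard normal in $\R^N$. Choose $0<\eta\le1$ such that $\Prob(S(G)\le2\eta)\le\lambda/9$ and
\begin{equation}\label{eq:student}
\Prob\Big(|\bar G|+\eta\le\frac{\tau(S(G)-\eta)}{\sqrt{N-1}}\Big)\ge\Prob(|\mathcal T|\le\tau)-\frac\lambda3 .
\end{equation}
Put $\sigma_k'=U\sigma_k/u$ and $g_k=\sum_jc_{kj}Us(v_j)\gamma_j/\sigma_k'$. Each $g_k$ has the law of $G$. Except with probability $\lambda/3$, all coordinates of all $g_k$ and $\gamma_k$ are bounded in absolute value by $T=\sqrt{2\ln(12nN/\lambda)}$. We work on this event. Set $\theta=4T/(\eta\beta)$, and choose $C_0$ so that $2\theta^2\sqrt n\le\eta$.

Let $X_j^*$ be the deterministic box centered on the exact operands, with side $\eta\beta\sigma_a'$ for operand $a$. Let $j^*$ be the first instruction on the exact path whose box $X_j^*$ is not tame, or $\infty$ if there is none. If the exact execution fails, $j^*$ is finite. We claim that, before $j^*$, the runs follow the exact path and
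\begin{equation}\label{eq:linear}
\|e_k-\sigma_k'g_k\|_\infty\le\eta\sigma_k' .
\end{equation}
By induction, operand errors are at most $2T\sigma_a'$, which is a fraction $\theta/2$ of the side. The operands thus lie in $X_j^*$, and in every sample
\[
|R_j|\le\theta^2Us(v_j),\qquad|t_j^{(i)}-v_j|\le\theta s(v_j)/\beta .
\]
Since $s$ is $1$-Lipschitz and $T/\beta\le\theta/4$,
\[
|d_j-Us(v_j)\gamma_j^{(i)}|\le Us(v_j)\Big(\frac{\theta T}\beta+\frac{2(1+T)}{\beta^2}\Big)\le\theta^2Us(v_j).
\]
Lemma~\ref{lem:prop} and the Cauchy--Schwarz inequality bound the left side of~\eqref{eq:linear} by $2\theta^2\sqrt n\,\sigma_k'$. This proves the claim.

If $j^*=\infty$, the theorem follows from~\eqref{eq:student} and~\eqref{eq:linear}. Otherwise, consider the at most three computed operands of the fixed instruction $j^*$. Except with probability $\lambda/3$, each has $S(g_a)>2\eta$. By~\eqref{eq:linear}, its sample interval then has radius at least $\eta\beta\sigma_a'$. The center of this interval is within $2T\sigma_a'\le\eta\beta\sigma_a'/2$ of the exact value. Hence the sample box contains $X_{j^*}^*$ and is not tame, so the runs are rejected.
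\end{proof}

\begin{remark}
Fix $N$, $\beta$, $\omega$ and a program whose exact execution does not fail, and let $U\to0$. By induction on the instructions, the sample boxes almost surely have sides $O(U)$, so $h=O(U^2)$. The probability of acceptance therefore tends to one. For the same reason, the Gaussian coupled arithmetic eventually completes the program, with amplitudes $(1+o(1))Us(v_j)$.
\end{remark}

\section{Bounds analysis}\label{sec:analysis}

\subsection{Size of the certified interval}
An enclosure is useful only if it is narrow. We show that, with enough precision, the added noise costs a constant factor.

\begin{theorem}\label{thm:width}
Let $\beta\ge5n^{1/4}$ and $\Gamma=70\beta\sqrt N$. For each instruction on the exact path, let $X_j^*$ be the box centered on the exact operands, with radius $\Gamma\sigma_a$ for operand $a$. Suppose that $X_j^*\subset\Omega_j$ and that, for every operation,
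\begin{equation}\label{eq:width}
M(X_j^*)\le2s(v_j),\qquad h(X_j^*)\le us(v_j).
\end{equation}
Then, on the event of Theorem~\ref{thm:main}, the coupled arithmetic completes the program and
\[
2\sigma_k\le S_k\le35\sigma_k\qquad\text{for all }k .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:enclosure}, the sample interval of an operand $a$ lies within $S_a+\beta\rho(\widehat a)\le2\beta\sqrt NS_a$ of its exact value. If the result holds for the earlier variables, then $x_j\in X_j\subset X_j^*$. The arithmetic does not stop, and $8us(v_j)\le A_j\le17us(v_j)$. Thus $8\sigma_k\le\sqrt{V_k}\le17\sigma_k$, and the second assertion of Theorem~\ref{thm:main} completes the induction.
\end{proof}

\begin{corollary}
Consider a program using $+,-,\times,/$, square roots and tests, whose exact execution does not fail. Let $K\ge1$. Suppose that $|v_k|\ge\omega$ and $\sigma_k\le Ku|v_k|$ for all variables, and that $|a|+|a'|\le K|a\pm a'|$ in every sum or difference $a\pm a'$. For $\beta=5n^{1/4}$, the conclusion of Theorem~\ref{thm:width} holds if
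\[
p\ge2\log_2K+\tfrac12\log_2n+\log_2N+24 .
\]
\end{corollary}

\begin{proof}
The condition implies $40\Gamma^2K^2u\le1$. The boxes $X_j^*$ have relative radii at most $\delta=\Gamma Ku$, and $K\delta\le1/40$. They therefore lie in the domains and satisfy $M\le2|v_j|$. Direct differentiation bounds $h/|v_j|$ by $4\delta^2$ for a product, $9\delta^2$ for a quotient and $\delta^2$ for a square root. Finally, $9\delta^2\le u$.
\end{proof}

\subsection{Inner product and Horner algorithm}
For the two algorithms studied in~\cite{source}, no condition on cancellation is needed. Let $v_k^+$ be the exact value of variable $k$ when all data are replaced by their absolute values. For $y\ne0$, the usual condition number is $\mathcal K_1=y^+/|y|$.

\begin{corollary}\label{cor:horner}
Consider a recursive sum, an inner product or a Horner evaluation with $n$ operations and all $v_k^+\ge\omega$. If $\beta\ge5n^{1/4}$ and $66\beta\sqrt{Nn}\,u\le1$, then on the event of Theorem~\ref{thm:main},
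\[
|\bar y-y|\le S\le33\sqrt n\,u\,y^+ .
\]
\end{corollary}

\begin{proof}
Every operation is affine in its computed operands, so $h=0$. Also $|c_{kj}|v_j^+\le v_k^+$. Suppose that $S_a\le33\sqrt n\,uv_a^+$ for the earlier variables. Their sample intervals lie in $[-2v_a^+,2v_a^+]$, so $A_j\le16uv_j^+$. Hence $S_k\le2.04\cdot16\sqrt n\,uv_k^+\le33\sqrt n\,uv_k^+$.
\end{proof}

The certified relative error is thus $O(\mathcal K_1\sqrt n\,u)$, the order of the a priori bounds in~\cite{source}. The factor $\sqrt n$ in~\eqref{eq:rn} is also of the right order. Indeed, adding $u/4$ to $1$ a total of $n$ times gives an RN error of $nu/4$, while $S\le66\sqrt n\,u$ for small $u$.

\subsection{SR-nearness as a model of round-to-nearest}
Without the added noise, the factor $\sqrt n$ becomes exponential, even if the variance is known exactly.

\begin{proposition}\label{prop:sr}
Suppose that a program with $n$ operations has an output $\widehat y$ under SR-nearness with $\E\widehat y=y$. Then its RN output satisfies
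\[
|\widetilde y-y|\le\sqrt{2^n-1}\,\sqrt{\operatorname{Var}(\widehat y)} .
\]
For every $n$, equality holds with a nonzero error for a recursive sum of positive floating-point numbers.
\end{proposition}

\begin{proof}
At each operation, SR-nearness makes the same choice as RN with probability at least $1/2$. Hence $\Prob(\widehat y=\widetilde y)\ge2^{-n}$. If $\widetilde y\neq y$, Cantelli's inequality bounds this probability by $\operatorname{Var}(\widehat y)/(\operatorname{Var}(\widehat y)+|\widetilde y-y|^2)$. This gives the inequality.

Let $q=2^{p-1}+1$. Start from $q+1$ and add $q,2q,\dots,2^{n-1}q$. The exact sum is $2^nq+1$. After $k$ additions, the computed value is $2^kq$ or $2^k(q+1)$. From the first value, the next addition is exact. From the second, it produces the midpoint $2^{k+1}(q+\frac12)$.

Since $q+1$ is even, RN rounds up each time, and its error is $2^n-1$. SR-nearness returns $2^n(q+1)$ with probability $2^{-n}$, and $2^nq$ otherwise. Its variance is $2^n-1$.
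\end{proof}

In this example, $N$ samples of SR-nearness agree on an inexact value with probability at least $1-N2^{-n}$. So~\eqref{eq:enclosure} fails for SR-nearness as well.

\subsection{The two exponents}
The first exponent arises because biases add linearly, while noise adds in quadrature.

\begin{proposition}\label{prop:quarter}
Let $m,N\ge1$, $n=4m-1$ and $1\le\beta\le cn^{1/4}$. For all sufficiently large $p$, with $\omega\le u^2$, there is a program with $n$ operations on which the coupled arithmetic gives
\[
|\bar y-y|>c\sqrt n\,\beta^{-2}S
\]
with probability at least $9/10$.
\end{proposition}

\begin{proof}
Compute $z=(1\times1)-1$ and then $z\times z$. Do this $m$ times and add the results. The exact output is $0$. Below, $O(\cdot)$ refers to $u\to0$ with $m$ and $\beta$ fixed.

The samples of each $z$ are $\pm8u+O(u^2)$. The $l$th square therefore has amplitude $A_l\le C\beta^2u^2$ and samples $64u^2\mathbf 1+A_l\xi_l+O(u^3)$. The final additions have amplitudes $O(u^3)$. Thus
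\[
\widehat y=64mu^2\mathbf 1+\sum_lA_l\xi_l+O(u^3).
\]
The terms of the sum are bounded martingale differences, so $\E\|\sum_lA_l\xi_l\|^2\le Cm\beta^4u^4$. With probability at least $9/10$, we get $\|\widehat y-64mu^2\mathbf 1\|\le C\sqrt m\,\beta^2u^2$. Then $S\le C\sqrt m\,\beta^2u^2$, and $\bar y\ge32mu^2$ if $c$ is small enough.
\end{proof}

The second exponent arises because the RN value can be $\sqrt n$ standard deviations away from the samples. Curvature that is negligible for the samples can then amplify the RN error.

\begin{proposition}\label{prop:half}
Let $p$ be odd and sufficiently large, and let $m$ be a power of four with $p\le m\le u^{-1/2}$. There is a program with $n\in[m,Cm]$ additions, subtractions and multiplications whose exact output is $1$ and whose RN output is $1/2$. If
\[
5n^{1/4}\le\beta\le c\sqrt{n/N},
\]
the coupled arithmetic gives $|\bar y-1|\le S\le Cu$ on this program, with probability at least $1-4n^2e^{-N/65}$.
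\end{proposition}

\begin{proof}
Define $F_K(z)=K\times z-(K-1)$ and $Q(z)=z\times(2-z)$, each computed with two operations. They satisfy
\[
F_K(1-W)=1-KW,\qquad Q(1-W)=1-W^2 .
\]
Put $W_j=2^j\sqrt u$ and $m_j=\max(1,m/4^j)$, and define $J$ by $W_J=1/2$.

Starting from $1$, add $u/4$ a total of $m$ times, subtract $mu/4$, and apply $F_K$ with $K=4/(m\sqrt u)$. Call the result $y_0$. For $0\le j<J$, compute $F_{2/W_j}(Q(y_j))$ separately $m_j$ times. Add these copies pairwise and multiply by $1/m_j$ to obtain $y_{j+1}$. The output is $y_J$. All constants are floating-point numbers, and the number of operations is $O(m+p)=O(m)$.

In exact arithmetic every $y_j$ equals $1$. Under RN, the first $m$ additions return $1$ and all later operations are exact. Hence $\widetilde y_j=1-W_j$ for all $j$, and $\widetilde y_J=1/2$.

We now check~\eqref{eq:width}, writing $\sigma(y_j)$ for the first-order standard deviation of $y_j$. First, $\sigma(y_0)\le CKu\sqrt m\le C\sqrt{u/m}$. Since $Q'(1)=0$, only the operations of round $j$ contribute to $\sigma(y_{j+1})$. Each copy has first-order standard deviation at most $Cu/W_j$, and the pairwise average adds at most $Cu$. Therefore
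\[
\sigma(y_{j+1})\le\frac{Cu}{W_j\sqrt{m_j}}+Cu\le C\sqrt{u/m}.
\]
The first inequality also gives $\sigma(y_J)\le Cu$.

A partial sum of $2^l$ copies has exact value $2^l$ and $\sigma\le C2^l\sqrt u$. Every other variable has exact value at least $1$ and $\sigma\le C\sqrt u$. Since $\Gamma\le70c\sqrt n$ and $nu\le C$, the bound on $M$ holds for small $c$. The only nonzero values of $h$ come from the products in $Q$, where $h\le C\Gamma^2u/m\le u$ for small $c$. Theorem~\ref{thm:width} now gives $S\le35\sigma(y_J)\le Cu$.
\end{proof}

For $N=O(\log n)$, the requirement on $\beta$ in~\eqref{eq:rn} is thus optimal up to a factor $O(\sqrt{\log n})$.

\subsection{Three samples}
The deviations of three samples from their mean lie in a plane, where Brownian motion is recurrent. A program can exploit this fact to bring the samples together around a wrong value.

\begin{proposition}\label{prop:three}
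Let $N\in\{2,3\}$, let $n$ be sufficiently large, and let $\beta\ge1$ be arbitrary. For all sufficiently large $p$, with $U=\sqrt u$ and $\omega\le u$, there is a program with at most $n$ additions, subtractions and multiplications on which the Gaussian coupled arithmetic satisfies
\[
\Prob\Big(|\bar y-y|>e^{c\sqrt{n/\ln n}}\,S\Big)\ge c .
\]
\end{proposition}

\begin{proof}
Let $m$ be the integer part of $(n-4)/5$, and let $\alpha=(2\ln m)^{-1/2}$. Let $K$ be a floating-point neighbor of $\alpha/(4\sqrt2\beta^2U)$. Compute $z$ and $y_0$ separately as $(1\times1)-1$. For $0\le j<m$, compute
\[
y_{j+1}=y_j+K\times(y_j\times z-y_j\times z),
\]
evaluating the two products separately. The exact output $y_m$ is $0$.

Fix the normal variables and let $U\to0$. The two products have the same value before perturbation, and the same amplitude $4\beta^2\rho(\widehat y_j)\rho(\widehat z)+O(U^3)$. All roundings, and the perturbations of the other operations of the round, contribute $O(U^2)$ to $\widehat y_{j+1}$. By induction, $\widehat z/U\to G$ and $\widehat y_j/U\to Y_j$, where
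\[
Y_{j+1}=Y_j+\alpha\rho(G)\rho(Y_j)G_j .
\]
Here $G,Y_0,G_0,G_1,\dots$ are independent standard normal vectors. The desired inequality is strict and homogeneous, so it suffices to prove it for $Y_m$. Condition on $PG$ and $PY_0$, with $1/2\le\rho(G)\le1$ and $0<|PY_0|\le1$. This event has probability at least $c$.

For $N=3$, identify the range of $P$ with $\mathbb C$. By rotation invariance, the increment of $\ln|PY_j|$ has the conditional law of $\ln|1+a\zeta|$. Here $\zeta$ is standard normal in the plane and $a\in[\alpha/4,\alpha]$ is predictable. Jensen's formula gives
\[
\E\ln|1+a\zeta|=\E\max(0,\ln|a\zeta|)=\int_{1/a}^\infty e^{-r^2/2}\,\frac{dr}r\le e^{-1/(2\alpha^2)}=\frac1m .
\]
For $N=2$, the variable $\zeta$ is real and this mean is $-a^2/2+o(a^2)$, which is negative for large $m$. In both cases, $\ln|PY_m|\le1+H$, where $H$ is the sum of the centered increments.

As $a\to0$, $a^{-1}\ln|1+a\zeta|$ converges to $\operatorname{Re}\zeta$ in $L^4$. The centered increments therefore have conditional variances at least $c\alpha^2$ and conditional fourth moments at most $C\alpha^4$. Thus $\E H^2\ge cm\alpha^2$, and Burkholder's inequality gives $\E H^4\le Cm^2\alpha^4$. Since $\E H=0$, H\"older's inequality yields
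\[
\E\max(-H,0)=\tfrac12\E|H|\ge\frac{(\E H^2)^{3/2}}{2(\E H^4)^{1/2}}\ge c\alpha\sqrt m .
\]
By the Paley--Zygmund inequality, $H\le-c\alpha\sqrt m$ with probability at least $c$. On this event, $S(Y_m)\le e^{1-c\alpha\sqrt m}$.

Finally, the coefficients $\alpha\rho(G)\rho(Y_j)$ depend only on the projections of the normal vectors by $P$. These projections are independent of the means. Given all of them, $\bar Y_m$ is a centered normal variable of variance at least $1/3$. Hence $|\bar Y_m|>1/3$ with conditional probability at least $1/2$, which completes the proof.
\end{proof}

\section{Conclusion}
Agreement among random samples certifies accuracy when the samples share a noise amplitude that dominates the local rounding error and a suitable multiple of the local curvature. In the coupled arithmetic, a box enlarged by a factor of order $n^{1/4}$ locates the exact result. A factor of order $n^{1/2}$ also bounds the RN error, and neither exponent can be lowered. With Gaussian noise, four is the least number of samples that gives a guarantee polynomial in $n$. Independent runs can use fewer, provided that they are subjected to a rejection test.

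The guarantees concern the arithmetics defined here. They do not apply to existing tools without modification, and the optimality statements do not cover other designs. We have not optimized the constants or carried out numerical experiments. For $n=10^6$ and $\lambda=0.01$, Theorem~\ref{thm:main} asks for about $2200$ samples, while the guard bits of Theorem~\ref{thm:four} require multiple precision. Finding the best practical compromise between samples and guard bits remains open.

\end{document}
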